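# Learning Read-k Formulas with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A formula is read-$k$ if no variable occurs in it more than $k$ times. Read-once formulas can be learned in polynomial time with membership and equivalence queries, while read-thrice formulas are cryptographically hard to learn. We show that for monotone and unate formulas the source of this hardness is one particular arrangement of three occurrences.

Call a formula *pure* if, for each variable, the paths between its occurrences all turn at AND gates or all turn at OR gates. Our main result is an algorithm that exactly identifies unate pure read-$k$ formulas of depth $\Delta$ in time $n^{O(4^k(2\Delta+1)^{k-2})}$. For every fixed $k$ this is polynomial at constant depth and quasi-polynomial at polylogarithmic depth. Every arrangement of occurrences that is not pure leads to cryptographic hardness, so we obtain a dichotomy. The hypotheses of the algorithm are values of semidefinite games.

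## 1 Introduction

A basic aim of the theory of learning with queries is to find the structural restrictions that make boolean formulas learnable. Angluin, Hellerstein and Karpinski [4] showed that read-once formulas can be exactly identified in polynomial time with membership and equivalence queries. They proposed allowing $k$ occurrences of each variable as a direction for generalization.

That direction appears to end almost at once. Angluin and Kharitonov [5] showed that read-thrice formulas are as hard to predict with membership queries as arbitrary formulas, and that the latter problem is cryptographically hard. Monotonicity alone does not help, by results of Dalmau [9] and ten Cate [8]. Positive results have therefore mostly kept the read-once condition and enlarged the set of gates [7], or restricted the depth to two. The second group includes monotone and unate DNF [3, 4], read-twice DNF [1, 13], and monotone read-$k$ CNF with membership queries alone [11].

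In this paper we ask where the occurrences of a variable lie, as well as how many there are. Say that two leaves *meet* at their lowest common ancestor. Suppose a learner wants to see the effect of one leaf of a monotone formula. A second occurrence that meets this leaf at an AND gate can hide the effect of changing the variable to 0. One that meets it at an OR gate can hide the effect of changing it to 1. With one occurrence of each kind, the leaf is hidden completely.

We call a formula *pure* if no variable has meetings of both kinds. Different variables may be of different kinds, and the occurrences may otherwise be placed arbitrarily. We prove the following.

1. Unate pure read-$k$ formulas of depth $\Delta$ can be exactly identified in time $n^{O(4^k(2\Delta+1)^{k-2})}$ (Theorem 11). For $k\ge 3$ we know of no earlier polynomial time algorithm for this class at depth greater than two.
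2. If all variables are of the same kind, quasi-polynomial time suffices for every fixed $k$, with no restriction on depth (Theorem 7).
3. Under a standard cryptographic assumption, every impure arrangement is hard, and so are pure formulas with $k=O(\log n)$ (Theorem 13). Thus purity is the exact condition for efficient learning of bounded-read unate formulas, both at constant depth and at logarithmic depth (Corollary 14).

The algorithm of [4] reconstructs the tree, using the fact that a minterm and a maxterm share exactly one variable. With repeated variables this fact fails, and a minterm does not reveal which occurrences it uses. Our algorithm makes no attempt to find the tree. It classifies an input by a game in which one player proposes a relaxed minterm among the true variables, and the other proposes a relaxed maxterm among the false ones. The payoff is a polynomial, and each counterexample yields a linear constraint on its coefficients. Most of the work lies in proving that a correct payoff of low degree exists.

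Several ingredients come from earlier work. We take the procedures for finding minterms, maxterms and signs from [4]. The relaxation is the moment relaxation [17], and using counterexamples as cutting planes is due to Maass and Turán [18]. The condition in Lemma 3 is a form of monotone span program [14]. Lemma 4 adds two fractions, as in Beigel, Reingold and Spielman [6] and, in learning theory, Klivans, O'Donnell and Servedio [16]. Our induction on the number of occurrences resembles one used for identity testing by Anderson, van Melkebeek and Volkovich [2].

## 2 Preliminaries

### 2.1 Formulas and patterns

Let $V$ be a set of $n\ge2$ variables. We identify an assignment with the set $Z\subseteq V$ of variables that it makes true.

A *formula* is a rooted tree with AND and OR gates of arbitrary fan-in and literals at the leaves. Its *depth* is the largest number of gates on a path from the root to a leaf, after adjacent gates of the same type are merged. It is *read-$k$* if each variable has at most $k$ leaves. It is *monotone* if it has no negative literal, and *unate* if no variable occurs with both signs. The subformula of $H$ at a vertex $v$ is written $H_v$.

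A variable is an *OR-variable* if every two of its leaves meet at an OR gate, and an *AND-variable* if every two meet at an AND gate. A formula is *pure* if each variable is of one of these kinds. A variable with one leaf may be given either kind. We fix the kinds once and keep them when passing to subformulas. A formula is *decomposable* [10] if all its variables are OR-variables, that is, if the children of each AND gate have disjoint sets of variables.

The *pattern* of a variable is obtained by deleting all other leaves, suppressing gates left with fewer than two children, and merging adjacent gates of the same type. Signs are ignored. A formula is pure if and only if each of its patterns has at most one gate. The smallest other patterns are

$$(X\wedge X)\vee X\qquad\text{and}\qquad (X\vee X)\wedge X.$$

### 2.2 Identification with queries

A *membership query* asks for the value of the target $f$ on an assignment. An *equivalence query* proposes a hypothesis, and is answered either by "yes" or by an arbitrary assignment on which the hypothesis differs from $f$. An algorithm *exactly identifies* $f$ if it halts with a hypothesis equivalent to $f$.

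Our hypotheses are boolean circuits, and the time to write them down is counted. The bounds $k$ and $\Delta$ are given to the learner. Replacing equivalence queries by random examples turns such an algorithm into a distribution-free learner with membership queries, at polynomial cost [3].

For monotone $f$, a *minterm* is a minimal set $S$ with $f(S)=1$, and a *maxterm* is a minimal set $T$ with $f(V-T)=0$. If $f(Z)=1$, the greedy procedure *Findmin* of [4] finds a minterm inside $Z$ with at most $n$ membership queries. If $f(Z)=0$, its dual *Findmax* finds a maxterm inside $V-Z$.

### 2.3 Properties of pure formulas

Let $H$ be a monotone formula. In the analysis we also allow leaves labelled 0 or 1.

A *1-tree* of $H$ is a subtree that contains the root, all children of each of its AND gates, exactly one child of each of its OR gates, and no leaf labelled 0. A *0-tree* is defined by exchanging AND with OR and 0 with 1. We write $\operatorname{lab}(P)$ for the set of variables labelling the leaves of a subtree $P$. Merging or splitting gates of the same type does not change the possible leaf sets of these trees.

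**Lemma 1** *Every minterm of $H$ equals $\operatorname{lab}(P)$ for some 1-tree $P$. Every maxterm equals $\operatorname{lab}(C)$ for some 0-tree $C$.*

*Proof.* Given a minterm $S$, build $P$ downward from the root, using only vertices that are true under $S$. Then $\operatorname{lab}(P)\subseteq S$ and $H(\operatorname{lab}(P))=1$, so equality follows from minimality. The second statement is dual. Q.E.D.

For the inductions we need families that are preserved on passing to subformulas. Let $H$ be pure. Define $\mathcal S(H)$ to consist of the sets $S\subseteq V$ for which there is a 1-tree $P$, called a *witness*, such that

- $\operatorname{lab}(P)\subseteq S$, and
- every OR-variable that occurs in $H$ and belongs to $S$ is in $\operatorname{lab}(P)$.

Define $\mathcal T(H)$ in the same way, with 0-trees and AND-variables.

**Lemma 2** *If $P$ witnesses $S\in\mathcal S(H)$ and $v\in P$, then $P\cap H_v$ witnesses $S\in\mathcal S(H_v)$. The dual statement holds for $\mathcal T(H)$.*

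*Proof.* Let $X\in S$ be an OR-variable with a leaf $\ell$ in $H_v$. Some leaf $\ell'$ of $P$ is labelled $X$. If $\ell'$ were outside $H_v$, then $\ell$ and $\ell'$ would meet at a proper ancestor of $v$. That ancestor would be an OR gate with two children in $P$, which is impossible. Q.E.D.

In particular, suppose $H$ is decomposable and $v\in P$. Then the variables of $\operatorname{lab}(P)$ that occur in $H_v$ are exactly those of $\operatorname{lab}(P\cap H_v)$.

## 3 Separators

For each $X\in V$ introduce two indeterminates $s_X$ and $t_X$. Except in Section 5, we regard real polynomials as functions on $\{0,1\}^{2n}$ and write them in multilinear form. Let $\Sigma_d$ be the set of sums of squares of polynomials of degree at most $d$. It is closed under nonnegative linear combinations and under substitution of 0 or 1 for indeterminates. Also $\Sigma_d\cdot\Sigma_e\subseteq\Sigma_{d+e}$.

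If $|p|\le c$ on the cube, Möbius inversion bounds the sum of the absolute values of the coefficients of $p$ by $3^{2n}c$. For each monomial $m$, both $m$ and $1-m$ are their own squares. Hence

$$\deg p\le d\ \text{ and }\ |p|\le c\quad\Longrightarrow\quad p+9^nc\in\Sigma_d. \tag{1}$$

For $S\subseteq V$, let $p|_S$ be the result of setting $s$ to the indicator vector of $S$ and setting $t_X=0$ for $X\in S$. Dually, let $p|^T$ be the result of setting $t$ to the indicator vector of $T$ and setting $s_X=0$ for $X\in T$.

Let $\mathcal S$ and $\mathcal T$ be families of subsets of $V$, and let $M\ge2$. A *$(d,M)$-separator* for $(\mathcal S,\mathcal T)$ is a pair of polynomials $N,D$ of degree at most $d$ such that

1. $N-1\in\Sigma_d$ and $D-1\in\Sigma_d$;
2. $(N-MD)|_S\in\Sigma_d$ for every $S\in\mathcal S$;
3. $(D-MN)|^T\in\Sigma_d$ for every $T\in\mathcal T$.

Its *size* is the base two logarithm of the largest value of $N$ or $D$ on the cube. Informally, the ratio $N/D$ is certifiably large on $\mathcal S$ and certifiably small on $\mathcal T$. The definition is unchanged by exchanging $\mathcal S,s,N$ with $\mathcal T,t,D$, so each of the next two lemmas has a dual.

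For a polynomial $q$ in the $s_X$, write $q(S)$ for its value at the indicator vector of $S$.

**Lemma 3** *Suppose that for each $T\in\mathcal T$ there is a polynomial $q_T(s)$ of degree at most $d$ that vanishes on every $S\in\mathcal S$, and that becomes the constant 1 when $s_X=0$ for all $X\in T$. Then for every $M$, the pair $(\mathcal S,\mathcal T)$ has a $(2d,M)$-separator of size $n^{O(d)}+O(n+\log M)$.*

*Proof.* Take $N=M$ and $D=1+M^2\sum_{T\in\mathcal T}q_T^2$. Condition 1 is clear. For $S\in\mathcal S$ we have $(N-MD)|_S=0$. In $(D-MN)|^T$, the term $M^2q_T^2$ cancels $MN$, and a sum of squares remains.

The requirements on $q_T$ are linear equations with coefficients 0 and 1 in $R\le(n+1)^d$ unknowns. By Cramer's rule, we may choose $q_T$ with coefficients of absolute value at most $R!$. Since $|\mathcal T|\le2^n$, the size bound follows. Q.E.D.

**Lemma 4** *If $(\mathcal S_1,\mathcal T)$ and $(\mathcal S_2,\mathcal T)$ have $(d,2M)$-separators of size at most $b$, then $(\mathcal S_1\cup\mathcal S_2,\mathcal T)$ has a $(2d,M)$-separator of size at most $2b+1$.*

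*Proof.* Given separators $(N_1,D_1)$ and $(N_2,D_2)$, take $N=N_1D_2+N_2D_1$ and $D=D_1D_2$. Condition 1 and the size bound are immediate. Condition 2 for $\mathcal S_1$ follows from

$$N-MD=(N_1-2MD_1)D_2+MD_1D_2+N_2D_1,$$

and the case of $\mathcal S_2$ is symmetric. Condition 3 follows from

$$D-MN=\tfrac12(D_1-2MN_1)D_2+\tfrac12(D_2-2MN_2)D_1.$$

Q.E.D.

## 4 Using membership and equivalence queries

We now show that the existence of a separator is enough for learning.

**Theorem 5** *There is an algorithm that, given $n$, $d\ge1$ and $b$, exactly identifies every monotone function whose minterms and maxterms have a $(d,2)$-separator of size at most $b$. Its running time is polynomial in $n^d$ and $b$.*

### 4.1 The hypotheses

For $Z\subseteq V$, let $K(Z)$ consist of the real vectors $\mu=(\mu_I)$, indexed by the subsets of $V$ of cardinality at most $2d$, such that

- $\mu_\emptyset=1$, and $\mu_I=0$ unless $I\subseteq Z$;
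- the matrix $(\mu_{I\cup J})_{|I|,|J|\le d}$ is positive semidefinite.

Such a vector defines a linear functional on polynomials in $n$ indeterminates, and this functional is nonnegative on $\Sigma_d$. All entries of $\mu$ lie in $[-1,1]$. The set $K(Z)$ grows with $Z$. For each $S\subseteq Z$ it contains the vector $\chi^S$ whose entry at $I$ is 1 if $I\subseteq S$ and 0 otherwise.

A *payoff* is a real matrix $Q=(Q_{I,J})_{|I|,|J|\le d}$. Define

$$Q(\mu,\nu)=\sum_{I,J}Q_{I,J}\,\mu_I\nu_J,\qquad \operatorname{val}_Q(Z)=\max_{\mu\in K(Z)}\ \min_{\nu\in K(V-Z)}Q(\mu,\nu).$$

We use the following result [12, Section 4.3]. Suppose a convex body is given by a membership test, an inscribed ball and a circumscribed ball. Suppose also that a convex function can be evaluated to any desired precision in polynomial time. Then the function can be minimized over the body to within $\epsilon$, in time polynomial in the dimension, the length of the data and $\log(1/\epsilon)$.

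The set $K(Z)$ is a single point or such a body in its free coordinates. Indeed, a polynomial whose coefficient vector has length 1 has absolute value at least $3^{-n}$ somewhere on $\{0,1\}^Z$, so its mean square is at least $18^{-n}$. Thus $K(Z)$ contains a ball of radius $18^{-n}n^{-O(d)}$ about the vector with entries $2^{-|I|}$ for $I\subseteq Z$. An approximate optimizer can be made exactly feasible by moving it slightly toward this center.

The inner minimum in $\operatorname{val}_Q(Z)$ is concave in $\mu$. Applying the cited result twice gives a deterministic procedure that estimates $\operatorname{val}_Q(Z)$ to within $1/4$, in time polynomial in $n^d$ and the length of $Q$. Let $h_Q$ be a circuit that runs this procedure and accepts $Z$ if and only if the estimate is positive.

### 4.2 The algorithm *Game*

Let $\mathcal Q$ be the convex set of payoffs satisfying

$$Q(\chi^S,\nu)\ge1\quad\text{for all minterms } S\text{ and all }\nu\in K(V-S), \tag{2}$$

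$$Q(\mu,\chi^T)\le-1\quad\text{for all maxterms } T\text{ and all }\mu\in K(V-T). \tag{3}$$

The algorithm applies the ellipsoid method to $\mathcal Q$.

*Game*

1. Start with the ball of radius $9^n2^{b+2}$ about the zero payoff.
2. Repeat:
   - (a) Let $Q$ be the center of the current ellipsoid, and make an equivalence query with $h_Q$. If the reply is "yes", halt with $h_Q$. Otherwise let $Z$ be the counterexample.
   - (b) If $f(Z)=1$, use *Findmin* to obtain a minterm $S\subseteq Z$. Find $\nu\in K(V-Z)$ with $Q(\chi^S,\nu)\le1/2$, and cut with the corresponding inequality (2).
   - (c) If $f(Z)=0$, use *Findmax* to obtain a maxterm $T\subseteq V-Z$. Find $\mu\in K(Z)$ with $Q(\mu,\chi^T)\ge-1/2$, and cut with the corresponding inequality (3).

*Proof of Theorem 5.* In step (b) we have $h_Q(Z)=0$, so $\operatorname{val}_Q(Z)\le1/4$. Since $\chi^S\in K(Z)$, the minimum of $Q(\chi^S,\nu)$ over $K(V-Z)$ is at most $1/4$, and the required $\nu$ can be computed. Since $K(V-Z)\subseteq K(V-S)$, we obtain an inequality (2) that $Q$ violates.

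In step (c) we have $\chi^T\in K(V-Z)$, and therefore

$$\max_{\mu\in K(Z)}Q(\mu,\chi^T)\ge\operatorname{val}_Q(Z)\ge-1/4.$$

Since $K(Z)\subseteq K(V-T)$, we obtain a violated inequality (3).

Now let $(N,D)$ be the separator, and let $Q^*$ be the coefficient matrix of $N-D$. For every minterm $S$,

$$(N-D)|_S-1=(N-2D)|_S+(D-1)|_S\in\Sigma_d.$$

Each $\nu\in K(V-S)$ vanishes on monomials that meet $S$, so applying $\nu$ gives $Q^*(\chi^S,\nu)\ge1$. Dually, $Q^*$ satisfies (3).

All coefficients in (2) and (3) lie in $[-1,1]$. Consequently $\mathcal Q$ contains every payoff within $\ell_1$ distance 1 of $2Q^*$, and these payoffs lie in the initial ball. The volume bound for the ellipsoid method, with the usual rounding [12, Chapter 3], shows that the number of cuts and the lengths of the centers are polynomial in $n^d$ and $b$. Hence the reply "yes" is received within the stated time. Q.E.D.

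### 4.3 Determining signs

The next lemma is the transformation of [4, Theorem 14]. We include the argument because our hypotheses are circuits.

**Lemma 6** *Suppose a class of monotone formulas is closed under substitution of constants and can be exactly identified in time $\tau$. Then the formulas obtained from it by negating any set of variables can be exactly identified in time polynomial in $\tau$ and $n$.*

*Proof.* Maintain a set $U$ of variables of known sign, initially empty. Run the given algorithm on $Z\mapsto f(Z\cap U)$, complementing the variables known to be negative. Submit each of its hypotheses, including its final one, as an equivalence query for $f$.

If a counterexample $Z$ has $f(Z)=f(Z\cap U)$, pass it to the algorithm. Otherwise change $Z$ into $Z\cap U$ one variable at a time. A step that changes $f$ reveals the sign of a variable outside $U$. Add that variable to $U$ and restart. There are at most $n$ restarts. Q.E.D.

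Substituting constants and simplifying does not increase the depth or the number of occurrences. It also preserves the type of gate at which two surviving leaves meet. Constant functions have separators by Lemma 3. It therefore suffices to construct separators for nonconstant monotone formulas.

## 5 Decomposable formulas

Our first application concerns formulas with only one kind of variable.

**Theorem 7** *For each fixed $k$, the unate read-$k$ formulas of arbitrary depth in which all variables are OR-variables can be exactly identified in time $n^{O(\log^{3k}n)}$. The same holds if all variables are AND-variables.*

In this section polynomials are formal polynomials in the $s_X$. Making them multilinear at the end does not increase their degree. For $E\subseteq V$, let $p[E]$ be the result of setting $s_X=0$ for all $X\notin E$.

### 5.1 Combining polynomials at an OR gate

We seek a polynomial that vanishes on the labels of every 1-tree. At an OR gate we could multiply the polynomials of the children, but the degree would then grow with the fan-in. The following lemma avoids this.

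**Lemma 8** *Let $E_1,\dots,E_m\subseteq V$. For each $i$, let $q_i$ be a polynomial in the variables of $E_i$ with constant term 1. For nonempty $J\subseteq\{1,\dots,m\}$ put*

$$E_J=\bigcap_{i\in J}E_i,\qquad \pi_J=\prod_{i\in J}q_i[E_J].$$

*There is a polynomial $q$ in the variables of $\bigcup_iE_i$, with constant term 1, such that $q_i$ divides $q[E_i]$ for each $i$, and for every $W\subseteq V$,*

$$\deg q[W]\le\sum_{r=1}^m\ \max_{|J|=r}\deg\pi_J[W].$$

*Proof.* For $r=m+1,m,\dots,1$ we construct a polynomial $g$ with constant term 1 such that $\pi_J$ divides $g[E_J]$ whenever $|J|\ge r$. For $r=m+1$ take $g=1$.

Suppose $g$ has the property for $r+1$, and let $|J|=r$. Since $\pi_J$ has constant term 1, the quotient $g[E_J]/\pi_J$ is a formal power series. For each $i\notin J$, its restriction to $E_i$ is a polynomial, because $\pi_{J\cup\{i\}}$ divides $g[E_{J\cup\{i\}}]$.

Let $h_J$ consist of the constant term of this series, together with every term whose variables all lie in some one $E_i$ with $i\notin J$. Then $h_J$ is a polynomial. Each nonconstant term of $h_J[W]$ is a term of a polynomial dividing some $g[E_J\cap E_i\cap W]$, which is nonzero. Hence $\deg h_J[W]\le\deg g[W]$.

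Put $\delta_J=\pi_Jh_J-g[E_J]$. By construction, $\delta_J$ has constant term 0, and $\delta_J[E_i]=0$ for every $i\notin J$. Define

$$g'=g+\sum_{|J|=r}\delta_J.$$

If $|J'|\ge r$ and $J'\ne J$, then $J'$ contains an index outside $J$, so $\delta_J[E_{J'}]=0$. Thus $g'[E_J]=\pi_Jh_J$ when $|J|=r$, and $g'[E_{J'}]=g[E_{J'}]$ when $|J'|>r$. So $g'$ has the property for $r$. Moreover,

$$\deg g'[W]\le\deg g[W]+\max_{|J|=r}\deg\pi_J[W].$$

Take for $q$ the polynomial obtained at $r=1$. Q.E.D.

### 5.2 Bounded depth

**Lemma 9** *Let $H$ be a monotone decomposable formula, possibly with constant leaves. Let $C$ be a 0-tree of $H$ with at most $\Delta$ OR gates on each path from the root. There is a polynomial $q$ in the variables of $\operatorname{lab}(C)$, with constant term 1, such that*

1. *$q(\operatorname{lab}(P))=0$ for every 1-tree $P$;*
2. *if $j\ge1$ and each variable of $W$ has at most $j$ leaves in $H$, then $\deg q[W]\le(2\Delta+1)^{j-1}$.*

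*Proof.* We use induction on $H$. For a leaf $X$ take $q=1-s_X$, and for a leaf 0 take $q=1$. A leaf 1 has no 0-tree.

If the root is an AND gate, take the polynomial of the child that belongs to $C$. Every 1-tree contains this child, and the other children share no variable with it. Both properties therefore carry over.

Suppose the root is an OR gate with subformulas $H_1,\dots,H_m$, having polynomials $q_1,\dots,q_m$. Let $E_i$ consist of all variables of $\operatorname{lab}(C)$ that occur anywhere in $H_i$, and apply Lemma 8. If a 1-tree $P$ enters $H_i$, then $\operatorname{lab}(P)\cap\operatorname{lab}(C)\subseteq E_i$. So $q$ and $q[E_i]$ agree at $\operatorname{lab}(P)$, and the latter vanishes there because $q_i$ divides it.

For the degree, let $|J|=r$. A variable of $W\cap E_J$ has at most $j-r+1$ leaves in each $H_i$ with $i\in J$. If $r>j$ there is no such variable. Hence

$$\deg q[W]\le\sum_{r=1}^{j}r(2\Delta-1)^{j-r}\le\sum_{r=1}^{j}\binom{j-1}{r-1}2^{r-1}(2\Delta-1)^{j-r}=(2\Delta+1)^{j-1}.$$

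Q.E.D.

### 5.3 Arbitrary depth

When there are no constant leaves, the dependence on depth can be removed.

**Lemma 10** *Fix $k$. Let $f$ be a monotone decomposable read-$k$ formula without constant leaves. Let $C$ be a 0-tree of $f$, and put $T=\operatorname{lab}(C)$. There is a polynomial $q$ of degree $O(\log^{3k}n)$ such that $q[V-T]=1$ and $q(\operatorname{lab}(P))=0$ for every 1-tree $P$.*

*Proof.* Split the gates of $f$ into binary gates, and put $\lambda=\lceil\log_2(kn)\rceil+1$.

First consider any subformula $f_w$. Merge its gates, and form a 0-tree by choosing at each AND gate a child with fewest leaves. Each such choice at least halves the number of leaves, so each path has at most $\lambda$ OR gates. Subtract from 1 the polynomial given by Lemma 9. The result is a polynomial $\phi_w$ in the variables of $f_w$ that has constant term 0 and equals 1 on the labels of every 1-tree of $f_w$. Its degree is at most $e=(2\lambda+1)^{k-1}$.

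We now construct the required polynomial for each subformula $H$ whose root is in $C$, by induction. We also bound its degree. If $H$ has at most $2^h$ leaves, and each variable of $W$ has at most $j$ leaves in $H$, we ensure $\deg q[W]\le\gamma(h,j)$. Here $\gamma(h,0)=0$, and for $j\ge1$,

$$\gamma(0,j)=1,\qquad\gamma(h,j)=\lambda e+\gamma(h-1,j)+(k\lambda+1)\gamma(h-1,j-1). \tag{4}$$

For a leaf $X$ take $1-s_X$. Otherwise follow a path down from the root of $H$. At an AND gate take the child in $C$, and at an OR gate take a child with the larger number of leaves. Let $o_1,\dots,o_m$ be the OR gates on this path. Let $w_i$ be the child taken at $o_i$, and let $G_i$ be the subformula at the other child. Let $G_{m+1}$ be the final leaf.

Each $G_i$ has its root in $C$ and has at most $2^{h-1}$ leaves. Let $q_i$ be its polynomial. Every 1-tree $P$ of $H$ enters exactly one $G_i$, and we call $i$ its *exit*. By Lemma 2, $q_i(\operatorname{lab}(P))=0$ for that $i$.

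For an interval $I\subseteq\{1,\dots,m+1\}$ we build a list of pairs $(p,J)$, each consisting of a polynomial and a set of indices, with two properties.

- The polynomials $p$ in the list sum to 1.
- If $P$ has exit $i\in I$, then every pair satisfies $p(\operatorname{lab}(P))=0$ or $i\in J$.

For $I=\{i\}$ use the single pair $(1,\{i\})$. Otherwise divide $I$ into a first half $I'$ and a second half $I''$. Put $r=\max I'$ and $\phi=\phi_{w_r}$. The list for $I$ has pairs of two sorts.

- For each pair $(p,J)$ of $I'$, include $((1-\phi)p,\,J)$.
- For each pair $(p,J)$ of $I''$ and each term $\theta$ of $\phi$, choose a variable $X$ of $\theta$ and include $(\theta p,\ J\cup\{i: X\text{ occurs in }G_i\})$.

The polynomials sum to $(1-\phi)+\phi=1$. If $P$ exits in $I''$, then $w_r\in P$, so $\phi(\operatorname{lab}(P))=1$ by Lemma 2. Pairs of the first sort then vanish, and pairs of the second sort inherit the required property.

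If $P$ has exit $i\in I'$, pairs of the first sort inherit the property. Consider a pair of the second sort with $\theta(\operatorname{lab}(P))\ne0$. Then $X\in\operatorname{lab}(P)$, and $X$ occurs below $o_i\in P$. By Lemma 2, $X$ labels a leaf of $P$ below $o_i$. That leaf is in $G_i$, so $i$ belongs to the index set of the pair.

In the list for the whole interval, $\deg p\le\lambda e$ and $|J|\le k\lambda+1$. Put

$$q_0=\sum_{(p,J)}p\prod_{i\in J}q_i.$$

Every summand vanishes on the labels of every 1-tree, and $q_0[V-T]=1$. Obtain $q$ by deleting each nonconstant monomial whose variables are not contained in any $\operatorname{lab}(P)$. This preserves both properties.

Consider a nonconstant monomial of $q[W]$. Its variables lie in $\operatorname{lab}(P)$ for some $P$, say with exit $i$. It is a product of a monomial of some $p$ and one monomial of $q_l$ for each $l\in J$. For $l\ne i$, the tree $P$ has no leaf in $G_l$, so each variable of the monomial has at most $j-1$ leaves in $G_l$. This proves the bound (4).

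Finally, (4) gives $\gamma(\lambda,j)\le1+\lambda^2e+\lambda(k\lambda+1)\gamma(\lambda,j-1)$. Hence $\gamma(\lambda,k)=O(\lambda^{2k}e)=O(\log^{3k}n)$. Q.E.D.

*Proof of Theorem 7.* By Lemmas 1, 10 and 3, the minterms and maxterms of a monotone decomposable read-$k$ formula have a $(d,2)$-separator of size $n^{O(d)}$, with $d=O(\log^{3k}n)$. Apply Theorem 5 and Lemma 6. The case of AND-variables is dual. Q.E.D.

## 6 Pure formulas

We turn to the main theorem, in which both kinds of variable are present.

**Theorem 11** *Let $k\ge2$ and $d=4^{k+1}(2\Delta+1)^{k-2}$. The unate pure read-$k$ formulas of depth at most $\Delta$ can be exactly identified with membership and equivalence queries in time $n^{O(d)}$. The implied constant is absolute.*

### 6.1 Reducing the number of occurrences

Suppose a variable labels a leaf of a 1-tree, and all its leaves lie below one child of an OR gate. Then the variable tells us which child the tree uses. If no such variable is present, we allow both children by Lemma 4, and in each of them the remaining variables have fewer occurrences. The next lemma applies this idea at all gates together, so that the degree doubles only once.

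Let $H$ be a monotone pure formula with binary gates and at most $L$ vertices. Let $\mathcal S\subseteq\mathcal S(H)$ and $\mathcal T\subseteq\mathcal T(H)$, with fixed witnesses $P(S)$ and $C(T)$. Let $A$ and $B$ be sets of variables occurring in $H$ such that

$$S\cap A\subseteq\operatorname{lab}(P(S))\ \text{ for all } S\in\mathcal S,\qquad T\cap B\subseteq\operatorname{lab}(C(T))\ \text{ for all }T\in\mathcal T. \tag{5}$$

For a vertex $u$, let $A_u$ and $B_u$ consist of the variables of $A$ and $B$, respectively, all of whose leaves lie in $H_u$. If the parent of $u$ is an OR gate, obtain $H'_u$ from $H_u$ by replacing the variables of $A_u$ by 0. If the parent is an AND gate, obtain $H'_u$ by replacing the variables of $B_u$ by 1.

**Lemma 12** *Let $d\ge1$. Suppose that for every vertex $u$ other than the root, $(\mathcal S(H'_u),\mathcal T(H'_u))$ has a $(d,4M)$-separator of size at most $b$. Then $(\mathcal S,\mathcal T)$ has a $(2d+2,M)$-separator of size $O(L(b+n+\log(LM)))$.*

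*Proof.* We first construct a separator at each vertex $v$. Let $\mathcal S_v$ consist of the $S\in\mathcal S$ with $v\in P(S)$, except that if $v$ is an OR gate, we omit those that meet $A_u$ for a child $u$ of $v$. Let $\mathcal T_v$ consist of the $T\in\mathcal T$ with $v\in C(T)$, except that if $v$ is an AND gate, we omit those that meet $B_u$ for a child $u$. We claim that $(\mathcal S_v,\mathcal T_v)$ has a $(2d,2M)$-separator $(N_v,D_v)$ of size at most $b'=O(b+n+\log M)$.

Suppose $v$ is an OR gate with children $u_1$ and $u_2$. If $S\in\mathcal S_v$, then $P(S)$ contains one child $u_i$ and has no label in $A_{u_i}$. By Lemma 2, $S\in\mathcal S(H'_{u_i})$. If $T\in\mathcal T_v$, then $C(T)$ contains both children. Replacing variables by 0 preserves 0-trees, so by Lemma 2, $T$ lies in both $\mathcal T(H'_{u_1})$ and $\mathcal T(H'_{u_2})$. Lemma 4 gives the claim. The case of an AND gate is dual.

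At a leaf we use the construction of Lemma 3. If the leaf is labelled $X$, every member of both families contains $X$, and we take $q_T=1-s_X$. If it is labelled by a constant, one of the families is empty, and we take $q_T=1$.

Next we define polynomials $\alpha_v(s)$ and $\beta_v(t)$. Both are 1 at the root. For a child $u$ of $v$, put

$$\alpha_u=\sum_{X\in A_u}s_X,\qquad\beta_u=\beta_v\qquad\text{if $v$ is an OR gate},$$

$$\alpha_u=\alpha_v,\qquad\beta_u=\sum_{X\in B_u}t_X\qquad\text{if $v$ is an AND gate}.$$

These polynomials have degree at most 1 and lie in $\Sigma_1$. By (5) and induction from the root,

$$\alpha_v(S)>0\quad\Longrightarrow\quad v\in P(S)\qquad\text{for all }S\in\mathcal S. \tag{6}$$

Let $h(v)$ be the distance of $v$ from the root. Put $c=9^nM2^{b'}$ and $\omega=Lnc$, and define

$$N=\sum_v\omega^{h(v)}\alpha_v\beta_vN_v,\qquad D=\sum_v\omega^{h(v)}\alpha_v\beta_vD_v.$$

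The degree and size are as stated. Every summand lies in $\Sigma_{2d+2}$, and the summands of the root give condition 1.

To verify condition 2, fix $S\in\mathcal S$ and write $R_v=(N_v-MD_v)|_S$. Only vertices with $\alpha_v(S)>0$ contribute to $(N-MD)|_S$, and for them $1\le\alpha_v(S)\le n$. Call such a vertex *good* if $S\in\mathcal S_v$, and *bad* otherwise. For a good vertex,

$$R_v-1=(N_v-2MD_v)|_S+(MD_v-1)|_S\in\Sigma_{2d}.$$

For a bad vertex, (1) gives $R_v+c\in\Sigma_{2d}$. It therefore suffices to show that

$$\sum_{v\text{ good}}\omega^{h(v)}\alpha_v(S)\,\beta_v\;-\;c\sum_{v\text{ bad}}\omega^{h(v)}\alpha_v(S)\,\beta_v \tag{7}$$

is a nonnegative combination of the $\beta_v$.

By (6), a bad vertex $v$ is an OR gate with a child $u$ such that $S$ meets $A_u$. Then $\alpha_u(S)>0$ and $\beta_u=\beta_v$. Continuing downward while the current vertex is bad, we reach a good proper descendant $w$ with $\beta_w=\beta_v$. Charge the term of $v$ to $w$. The total coefficient charged to $w$ is at most $Lnc\,\omega^{h(w)-1}=\omega^{h(w)}$, which does not exceed the coefficient of $w$ in (7).

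This proves condition 2. Condition 3 is dual. Q.E.D.

### 6.2 Proof of Theorem 11

Put $e=(2\Delta+1)^{k-2}$. Split all gates into binary ones, which changes neither the depth as we have defined it nor the kinds of the variables.

For $0\le i,j\le k-1$, consider monotone pure formulas $H$ of depth at most $\Delta$, possibly with constants, in which each OR-variable has at most $i$ leaves and each AND-variable has at most $j$ leaves. We claim that for every $M$, the pair $(\mathcal S(H),\mathcal T(H))$ has a separator of degree at most

$$2^{i+j}(2e+2)-2. \tag{8}$$

Suppose $j=0$, so that $H$ is decomposable. For each $S\in\mathcal S(H)$, the variables of $S$ that occur in $H$ are exactly the labels of a 1-tree. For each $T\in\mathcal T(H)$, merge the gates of $H$ and apply Lemma 9 to a witness for $T$. The resulting polynomial has degree at most $e$, vanishes on $\mathcal S(H)$, uses only variables of $T$, and has constant term 1. Lemma 3 gives a separator of degree $2e$. The case $i=0$ is dual.

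Suppose $i,j\ge1$. Let $A$ be the set of OR-variables with exactly $i$ leaves in $H$, and let $B$ be the set of AND-variables with exactly $j$ leaves. Condition (5) holds by the definition of a witness. If the parent of $u$ is an OR gate, then $H'_u$ satisfies the bounds $(i-1,j)$. If it is an AND gate, then $H'_u$ satisfies the bounds $(i,j-1)$. Lemma 12 and induction on $i+j$ give (8).

Now let $f$ be a monotone target. Apply Lemma 12 once more, to the minterms and maxterms of $f$, with the witnesses of Lemma 1. This time take both $A$ and $B$ to be the set of all variables of $f$. Condition (5) holds because each minterm or maxterm equals the label set of its witness. Every variable remaining in $H'_u$ has a leaf outside $H_u$, so $H'_u$ satisfies the bounds $(k-1,k-1)$. We obtain a separator with $M=2$ and degree at most

$$2^{2k-1}(2e+2)-2\le4^{k+1}e=d.$$

It remains to bound the size. The applications of Lemma 12 are nested at most $2k$ deep, so Lemma 3 is used with $M\le2\cdot4^{2k}$ and gives size $n^{O(d)}$. Every formula considered has at most $2kn$ vertices, so each level of nesting multiplies this bound by $O(kn)$. The final size is $(kn)^{O(k)}n^{O(d)}=n^{O(d)}$. Theorem 5 and Lemma 6 complete the proof. Q.E.D.

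## 7 The necessity of the restrictions

The negative results use the following assumption.

**Assumption (P).** For some $\epsilon\in(0,1)$ there are keyed families of functions $\{0,1\}^m\to\{0,1\}$ with the following properties. Each member has a formula of size polynomial in $m$. No oracle algorithm running in time $2^{m^\epsilon}$ distinguishes a random member from a random function with constant advantage.

The constructions of Naor and Reingold [19] give such families if, for example, the decisional Diffie–Hellman problem is subexponentially hard. The reductions below adapt the consistency checks of Angluin and Kharitonov [5]. The passage to constant depth follows Kharitonov [15].

**Theorem 13** *Assume (P), and let $\pi$ be either $(X\wedge X)\vee X$ or $(X\vee X)\wedge X$.*

1. *Consider the monotone formulas in which every pattern is $\pi$ or is obtained from $\pi$ by deleting leaves. Those of depth $O(\log n)$ cannot be exactly identified in time $2^{n^{o(1)}}$. For some constant $\Delta$, those of depth at most $\Delta$ cannot be exactly identified in polynomial time.*
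2. *Monotone decomposable read-$O(\log n)$ formulas of depth $O(\log n)$ cannot be exactly identified in time $2^{n^{o(1)}}$.*

*Proof.* Let $\varphi$ be any formula over $x_1,\dots,x_m$ with at most $\sigma$ leaves. Introduce $n=2m\sigma$ variables $Y_{ij}$ and $Y'_{ij}$, for $i\le m$ and $j\le\sigma$. The *encoding* of $x$ sets $Y_{ij}=x_i$ and $Y'_{ij}=1-x_i$. Replace the $j$th leaf of $\varphi$ by $Y_{ij}$ if it is $x_i$, and by $Y'_{ij}$ if it is $\neg x_i$. This gives a monotone read-once formula $G$.

For part 1, put

$$F_0=\bigwedge_i\Big(\bigwedge_jY_{ij}\ \vee\ \bigwedge_jY'_{ij}\Big),\qquad F_1=\bigvee_i\Big(\big(\bigvee_jY_{ij}\big)\wedge\big(\bigvee_jY'_{ij}\big)\Big).$$

Take $F=(G\wedge F_0)\vee F_1$ or $F=(G\vee F_1)\wedge F_0$, according to $\pi$. The patterns are as required, and the depth exceeds that of $\varphi$ by at most a constant.

An assignment is an encoding exactly when $F_0=1$ and $F_1=0$. On the encoding of $x$, the value of $F$ is $\varphi(x)$. On every other assignment it can be computed without knowing $\varphi$. So membership queries to $F$ can be answered with an oracle for $\varphi$.

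Replace equivalence queries by tests on encodings of uniformly random points [3]. A learner for $F$ then gives, at polynomial cost, an algorithm that predicts $\varphi$ at a fresh random point with probability at least $3/4$. In time $2^{m^\epsilon}$, a random function can be predicted with probability only $1/2+o(1)$. Thus a learner running in time $2^{o(m^\epsilon)}$ contradicts (P).

The functions in (P) have formulas with binary gates and at most $c\log_2m$ levels, for a constant $c$ [20]. For these, $n$ is polynomial in $m$, which proves the statement for logarithmic depth.

For constant depth, cut such a formula into a constant number of layers, each of at most $(\epsilon/2)\log_2m$ levels. Each piece has at most $m^{\epsilon/2}$ inputs. Writing every piece in disjunctive normal form gives a formula of constant depth with $\sigma=2^{O(m^{\epsilon/2})}$. A running time polynomial in $n$ is then $2^{o(m^\epsilon)}$.

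For part 2, let $G$ have binary gates and $\delta=O(\log m)$ levels. For each vertex $v$, let $E_v$ be the conjunction of the clauses $Y_{ij}\vee Y'_{ij}$ over the pairs $(i,j)$ used in $G_v$. Define $G'_v=G_v$ at a leaf. At a gate with children $u$ and $w$, define

$$G'_v=G'_u\wedge G'_w\quad\text{for AND},\qquad G'_v=(G'_u\wedge E_w)\vee(E_u\wedge G'_w)\quad\text{for OR}.$$

This is the operation known as smoothing [10]. By induction, $G'_v$ is decomposable and equivalent to $G_v\wedge E_v$. Each OR gate adds at most one occurrence of each variable.

Let $G'$ be the conjunction of the formula at the root with the clauses of all unused pairs, and put

$$F=G'\ \vee\ \bigvee_i\ \bigvee_{|j-j'|\le1}(Y_{ij}\wedge Y'_{ij'}).$$

Then $F$ is decomposable, read-$(\delta+4)$, and of depth $O(\delta)$. If one of the added terms is true, then $F=1$. Otherwise, if some clause $Y_{ij}\vee Y'_{ij}$ is false, then $F=0$. In the remaining case the assignment encodes some $x$, and $F=\varphi(x)$. The preceding argument applies. Q.E.D.

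**Corollary 14** *Let $\Pi$ be a finite set of patterns closed under deletion of leaves. Let $\mathcal F(\Pi)$ be the class of unate formulas all of whose patterns belong to $\Pi$. Under (P), the following are equivalent.*

1. *No pattern in $\Pi$ has both an AND gate and an OR gate.*
2. *For every constant $\Delta$, the formulas of depth at most $\Delta$ in $\mathcal F(\Pi)$ can be exactly identified in polynomial time.*
3. *The formulas of depth $O(\log n)$ in $\mathcal F(\Pi)$ can be exactly identified in quasi-polynomial time.*

*The first statement implies the other two without any assumption.*

*Proof.* If the first statement holds, the formulas are pure and read-$k$ for a fixed $k$, so Theorem 11 applies. Otherwise some pattern has a gate with a child gate of the opposite type. Keep two leaves that meet at the child, and one leaf below another child of the parent. The resulting pattern belongs to $\Pi$ and is one of the two in Theorem 13. Q.E.D.

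## 8 Summary and remarks

Table 1 collects the results. The positive entries hold for unate formulas. The negative entries assume (P) and hold even for monotone formulas.

| Formulas | Occurrences | Depth | Identification time |
|---|---|---|---|
| Pure | any constant | any constant | polynomial |
| Pure | any constant | polylogarithmic | quasi-polynomial |
| Pure | $o(\log n/\log\log n)$ | polylogarithmic | $2^{n^{o(1)}}$ |
| One kind of variable | any constant | arbitrary | quasi-polynomial |
| One kind of variable | $O(\log n)$ | $O(\log n)$ | not $2^{n^{o(1)}}$ |
| An impure pattern allowed | 3 | some constant | not polynomial |
| An impure pattern allowed | 3 | $O(\log n)$ | not $2^{n^{o(1)}}$ |

*Table 1: Exact identification with membership and equivalence queries*

The third and fifth rows locate, to within a factor of about $\log\log n$, the number of occurrences at which pure formulas of polylogarithmic depth cease to be learnable in time $2^{n^{o(1)}}$.

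We have not determined the complexity of pure formulas of unrestricted depth when $k\ge3$ and both kinds of variable are present. Lemma 10 does not apply there, because Lemma 12 introduces constant leaves. We also do not know whether the quasi-polynomial bounds for fixed $k$ can be made polynomial.

Every read-twice formula is pure, and for $k=2$ the bound of Theorem 11 does not depend on the depth. However, the question about read-twice formulas raised in [4] allows a variable to occur with both signs, and we have not settled that case. Treating each literal as a separate variable gives a separator of constant degree. The difficulty is that *Findmin* and *Findmax* would then need assignments giving a variable and its negation the same value.
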